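# A Sharp Condition for Quasiconcave Segment Profits in Mixed Multinomial Logit Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the pricing of a product line when demand is a finite mixture of multinomial logit models. Li, Webster, Mason and Kempf (2019) state that the profit from each customer segment is quasiconcave in the choice probabilities of a reference segment. We show that this can fail when price sensitivities differ across segments, and we give a sharp replacement. It rests on an index $\Gamma$ computed from the sensitivities and from upper bounds on the segment profits. If $\Gamma\le4$, one explicit change of variables makes all segment profits quasiconcave. If $\Gamma<4$, it also makes an exponential transform of each one strictly concave. If $\Gamma>4$ and there are at least two products, some instance with the same sensitivities and bounds admits no homeomorphic change of variables that makes all segment profits quasiconcave. The same constant governs computation. For a fixed number of segments and $\Gamma<4$, we find $(1-\epsilon)$-optimal prices in time polynomial in the input length, $\log(1/\epsilon)$, $1/(4-\Gamma)$ and a price-scale parameter. For every pair of segment sensitivities and profit bounds with $\Gamma>4$, unconstrained pricing with two segments is weakly NP-hard.

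Keywords: *Pricing, Mixed Multinomial Logit, Quasiconcavity, Computational Complexity*

## 1 Introduction

A firm that posts one price list for several kinds of customers must compromise among them. Some customers react sharply to price, and others will pay a good deal more for the product they prefer. The discrete mixed multinomial logit (MMNL) model describes such a market by giving each segment its own multinomial logit (MNL) demand. Total profit can then have several local maxima, so it matters what structure remains.

The main structural result of Li et al. (2019) addresses this question. It is Proposition 4 in their manuscript, whose numbering we follow. They use the choice probabilities $\mathbf q^1$ of segment 1 as decision variables and state that every segment's profit is quasiconcave in $\mathbf q^1$.

A small market shows the difficulty. There are two products with zero cost. A product priced at $p$ has mean utility $-p$ in segment 1 and $-2p$ in segment 2. Table 1 lists three price vectors.

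Table 1: Three Price Vectors.

| $\mathbf q^1$ | Prices | Profit from segment 2 |
|---|---|---|
| $(0.09,0.01)$ | $(\log10,\log90)$ | $(81\log10+\log90)/8182\approx0.0233$ |
| $(0.05,0.05)$ | $(\log18,\log18)$ | $(\log18)/163\approx0.0177$ |
| $(0.01,0.09)$ | $(\log90,\log10)$ | $(81\log10+\log90)/8182\approx0.0233$ |

The second probability vector is the midpoint of the other two, yet it earns less than either. So the profit from segment 2 is not quasiconcave in $\mathbf q^1$. The fault might lie with the choice of variables or with the model. In this paper we determine when better variables exist.

The answer depends on an index $\Gamma$. For a product and a pair of segments, multiply the gap between their price sensitivities by the gap between the highest margin suited to the less sensitive segment and the lowest margin suited to the more sensitive one. The index is the largest such number. It is zero exactly when sensitivities do not depend on the segment. We obtain three results.

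1. **Structure.** When $\Gamma\le4$, explicit coordinates make all segment profits quasiconcave, for any number of products and segments. When $\Gamma<4$, we strengthen quasiconcavity of a segment profit $r_k$ to strict convexity of $e^{-\theta r_k}$, with an explicit $\theta$ (Theorem 1). The market in Table 1 is covered.
2. **Sharpness.** Fix any sensitivity matrix with at least two products and any profit bounds such that $\Gamma>4$. Some instance with these data has no coordinates in which all segment profits are quasiconcave (Theorem 2). We also find the exact condition, in the same sense, for the original statement to hold (Proposition 1).
3. **Computation.** For a fixed number of segments and $\Gamma<4$, near-optimal prices can be found in time polynomial in the input length, the number of digits of accuracy, $1/(4-\Gamma)$ and a price-scale parameter. A fixed number of products may violate the condition (Theorem 3). Above 4, the problem is weakly NP-hard with two segments and a constant price scale (Theorem 4).

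Section 2 discusses related work. Section 3 states the results, Section 4 applies them to published estimates for Intel products, and Section 5 concludes. Proofs are in the appendix.

## 2 Prior Research

MNL profit need not be concave in prices (Hanson and Martin 1996), but it is concave in choice probabilities (Song and Xue 2007, Dong et al. 2009, Li and Huh 2011). Li et al. (2019) show that mixing destroys this property and propose the decomposition described above. Their proof argues, one coordinate at a time, that the preimage of a convex set under a coordinatewise power map is convex. The interpolation weights in that argument vary with the coordinate, so the point it produces need not lie in the set. The step is valid when sensitivities do not depend on the segment, and their gradient algorithm does not rely on it. Pham and Mai (2026, Proposition 2) prove that MNL revenue is strictly quasiconcave in the attraction values. Thus the case $\Gamma=0$ of Theorem 1(i) is known.

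The closest algorithmic result is that of van de Geer and den Boer (2022). They condition on the no-purchase probabilities and obtain an approximation scheme that is polynomial in the number of products for a fixed number of segments. Pham and Mai (2026) give a scheme that also handles price constraints. Both papers require segment-independent sensitivities, that is, $\Gamma=0$, and both identify this assumption as essential to their methods. Marandi and Lurkin (2023) allow general sensitivities in a branch-and-bound method without a polynomial time bound. Theorem 3 has no price constraints, but it allows segment-dependent sensitivities and is polynomial in $\log(1/\epsilon)$.

Reductions from Partition show that two segments suffice for NP-hardness of assortment selection (Rusmevichientong et al. 2014) and of pricing on a finite grid (Zhu et al. 2026). In those problems the feasible set is discrete. We also reduce from Partition, but our prices are continuous, so the binary choice has to come from the profit function itself.

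We borrow several ideas. The level-set function (1) is that of Dinkelbach (1967). Concavity after an exponential transform is the $r$-concavity of Avriel (1972). Our pairwise condition is in the spirit of the signed-ratio condition of Quah and Strulovici (2012) for adding single-crossing functions. The algorithm follows van de Geer and den Boer in searching over a few segment-level quantities, and it uses classical polynomial interpolation and the decision procedure of Renegar (1992).

## 3 Analysis of the Price Optimization Problem

There are $n$ products and $m$ segments, with weights $w_k>0$ that sum to one. Product $i$ has cost $c_i$, and in segment $k$ it has preference value $a_{ik}$ and price sensitivity $b_{ik}>0$. As in Li et al. (2019), prices below cost are excluded because they are never optimal. We let $p_i\ge0$ denote the price *net of cost* and call $A_{ik}=e^{a_{ik}-b_{ik}c_i}$ the attraction. Define

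$$D_k=1+\sum_jA_{jk}e^{-b_{jk}p_j},\qquad q_{ik}=\frac{A_{ik}e^{-b_{ik}p_i}}{D_k},\qquad r_k=\sum_ip_iq_{ik}.$$

The firm maximizes $\pi=\sum_kw_kr_k$ over $\mathbf p\in[0,\infty)^n$. The optimal value is $\pi^*$.

The level sets of $r_k$ are described by the separable function

$$G_k(\mathbf p,t)=D_k(\mathbf p)\,(r_k(\mathbf p)-t)=\sum_iA_{ik}(p_i-t)e^{-b_{ik}p_i}-t.\tag{1}$$

Maximizing term by term shows that $\rho_k=\max_{\mathbf p}r_k$ is the unique solution of

$$\rho_k=\sum_i\frac{A_{ik}}{b_{ik}}e^{-1-b_{ik}\rho_k}\tag{2}$$

(Li and Huh 2011). In particular, $\rho_k$ is continuous in the attractions, also where some of them vanish. Differentiation gives

$$\frac{\partial r_k}{\partial p_i}=q_{ik}b_{ik}\Big(r_k+\frac1{b_{ik}}-p_i\Big).\tag{3}$$

Moving $p_i$ toward the interval

$$\Big[\min_k1/b_{ik},\ \max_k(\rho_k+1/b_{ik})\Big]\tag{4}$$

from outside therefore raises every $r_k$. Hence $\pi$ attains its maximum at a stationary point with prices in these intervals.

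Fix the matrix $B=(b_{ik})$ and bounds $\bar\rho_k>0$. Let $\mathcal M(B,\bar{\boldsymbol\rho})$ be the class of instances with these sensitivities and with $\rho_k\le\bar\rho_k$ for all $k$. Every instance belongs to such a class, since one may take $\bar\rho_k=\rho_k$. Define

$$\Gamma_i=\max_{k,l:\ b_{ik}\ge b_{il}}(b_{ik}-b_{il})\Big(\bar\rho_l+\frac1{b_{il}}-\frac1{b_{ik}}\Big),\qquad\Gamma=\max_i\Gamma_i.\tag{5}$$

These indices do not depend on the currency unit or on the weights.

### 3.1 Characterizing the Profit Function

Given continuous functions $\beta_i:[0,\infty)\to(0,\infty)$, introduce coordinates

$$y_i=\int_0^{p_i}\exp\Big(-\int_0^s\beta_i(z)\,dz\Big)ds.\tag{6}$$

The vector $\mathbf y$ ranges over a product of intervals. One may think of $\beta_i(p)$ as the sensitivity of an artificial reference customer, which is allowed to vary with price. Put

$$\sigma_{ik}(p,t)=1-\big(b_{ik}-\beta_i(p)\big)\Big(p-t-\frac1{b_{ik}}\Big).$$

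**Lemma 1.** *Let dots denote derivatives along a straight line in $\mathbf y$, traversed at constant speed, and let $v_i=\dot p_i$. For fixed $t$,*

$$\ddot G_k=-D_k\sum_iq_{ik}b_{ik}\,\sigma_{ik}(p_i,t)\,v_i^2,\tag{7}$$

*and*

$$\ddot r_k=\sum_iq_{ik}b_{ik}\big(2\dot r_kv_i-\sigma_{ik}(p_i,r_k)\,v_i^2\big).\tag{8}$$

The constant choice $\beta_i\equiv b_{i1}$ has the same line segments as $\mathbf q^1=(q_{11},\dots,q_{n1})$. Lemma 1 therefore settles the scope of the original statement.

**Proposition 1.** *Let $n\ge2$ and fix a segment $k$.*

*(i) If $b_{ik}>b_{i1}$ for some $i$, then $r_k$ is not quasiconcave in $\mathbf q^1$, whatever the attractions.*

*(ii) The function $r_k$ is quasiconcave in $\mathbf q^1$ for every instance in $\mathcal M(B,\bar{\boldsymbol\rho})$ if and only if*

$$0\le(b_{i1}-b_{ik})(\bar\rho_k+1/b_{ik})\le1\quad\text{for all }i.\tag{9}$$

The reference segment must thus be the most sensitive one for every product, and only by a small amount. We do better with

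$$\beta_i(p)=\max\Big\{\min_kb_{ik},\ \max_{k:\ p>1/b_{ik}}\Big(b_{ik}-\frac{\Gamma_i}{4(p-1/b_{ik})}\Big)\Big\},\tag{10}$$

where a maximum over the empty set is $-\infty$.

**Lemma 2.** *The function (10) is continuous and lies between $\min_kb_{ik}$ and $\max_kb_{ik}$. With this choice, $\sigma_{ik}(p,t)\ge1-\Gamma_i/4$ for all $k$, all $p\ge0$ and all $t\in[0,\bar\rho_k]$.*

The main result follows from the two lemmas.

**Theorem 1.** *Take any instance in $\mathcal M(B,\bar{\boldsymbol\rho})$ and define $\mathbf y$ by (6) and (10).*

*(i) If $\Gamma\le4$, every $r_k$ is quasiconcave in $\mathbf y$.*

*(ii) If $\Gamma<4$, then $e^{-\theta r_k}$ is strictly convex in $\mathbf y$ for every $\theta\ge\max_i4b_{ik}/(4-\Gamma_i)$.*

*More generally, let $I$ be any nonempty set of products and fix the other prices. Both statements hold in the variables $(y_i)_{i\in I}$, with $\Gamma$ replaced by $\max_{i\in I}\Gamma_i$ and the maximum in (ii) taken over $I$.*

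To compare the two conditions, suppose that sensitivities depend only on the segment, with $b_1>b_2$. By (2), $b_2\rho_2$ is the odds that a segment 2 customer buys at the prices best suited to that segment. Bound these odds by one. Then (9) requires $b_1/b_2\le1.5$, while Theorem 1 allows $b_1/b_2\le(7+\sqrt{41})/4\approx3.35$. For the market in Table 1, (2) gives $\rho_1<1/2$, and the bound $\bar\rho_1=1/2$ gives $\Gamma=1$.

Part (ii) strengthens quasiconcavity even when $\Gamma=0$. Its advantage is that convex functions can be added. This yields a convex program with a guarantee for any number of segments.

**Corollary 1.** *Let $\Gamma<4$ and $\theta=\max_{i,k}4b_{ik}/(4-\Gamma_i)$. Let $\mathbf p^*$ be optimal and let $\mathbf s\in\mathbb R^m$. The function $\sum_kw_ke^{-\theta(r_k-s_k)}$ is strictly convex in $\mathbf y$. Its minimizer earns at least $\pi^*-\theta R^2/8$, where $R$ is the largest minus the smallest of the numbers $r_k(\mathbf p^*)-s_k$.*

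An estimate of the $m-1$ differences among the optimal segment profits is therefore enough to price with a loss quadratic in the estimation error.

The coordinates (6) treat each product separately and ignore the attractions. The next result shows that no other construction, even one tailored to the instance, can raise the constant 4.

**Theorem 2.** *Let $n\ge2$, and let $B$ and $\bar{\boldsymbol\rho}$ be any data with $\Gamma>4$.*

*(i) For some instance in $\mathcal M(B,\bar{\boldsymbol\rho})$, no homeomorphism from $[0,\infty)^n$ onto a convex subset of a Euclidean space makes all the $r_k$ quasiconcave.*

*(ii) Suppose also that $m=2$ and $b_{ik}=b_k$ for all $i$. For some instance in $\mathcal M(B,\bar{\boldsymbol\rho})$, no $C^2$ diffeomorphism from $(0,\infty)^n$ onto an open convex set makes $\pi$ a sum of fewer than $n$ quasiconcave $C^2$ functions.*

For $n\ge2$, then, every instance of a class has coordinates in which all segment profits are quasiconcave *if and only if* $\Gamma\le4$. Part (ii) shows that splitting the profit into other smooth terms does not help: two segments can require as many terms as there are products.

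### 3.2 Optimization Algorithms

In this subsection $A_{ik}$, $b_{ik}$, $w_k$ and $\bar\rho_k$ are rational numbers written in binary. Choose a rational $\delta\in(0,4]$. Call product $i$ *exceptional* if $\Gamma_i>4-\delta$, and let $d$ be the number of exceptional products. When $\Gamma<4$, the choice $\delta=4-\Gamma$ gives $d=0$. Define the price scale

$$K=\Big(\max_{i,k}b_{ik}\Big)\max_{i,k}\big(\bar\rho_k+1/b_{ik}\big).$$

We choose the currency unit so that $\max_{i,k}b_{ik}=1$. Optimal prices then lie in $[1,K]$.

The algorithm searches the box

$$\Xi=[0,2K]^m\times\prod_k[0,\bar\rho_k]\times[1,K]^d,$$

of dimension $N=2m+d$. A point $\xi\in\Xi$ consists of guesses $u_k$ for $\log D_k$, guesses $t_k$ for $r_k$, and prices for the exceptional products. Let $\mathbf P(\xi)$ be the price vector that uses those prices and gives each other product $i$ the nonnegative root $p$ of its first-order condition

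$$\sum_kw_kA_{ik}b_{ik}e^{-u_k-b_{ik}p}\big(t_k+1/b_{ik}-p\big)=0.\tag{11}$$

We show from Lemma 2 that this root is unique. We also show that $\Phi(\xi)=\pi(\mathbf P(\xi))$ is analytic, with a radius that does not depend on the number of products.

**Algorithm 1** (piecewise interpolation).

*Step 1.* Put $h=\delta/(64K)$, $\epsilon'=\epsilon\min_kA_{1k}/(3+A_{1k})$ and $J=\lceil\log_2(20K/\epsilon')\rceil$. Divide $\Xi$ into a grid of cells with half-widths at most $2^{-(N+1)}h^2$.

*Step 2.* In each cell, evaluate $\Phi$ to within $K2^{-(N+1)J}$ on the equally spaced grid with $J+1$ nodes per coordinate. Form the interpolating polynomial of degree at most $J$ in each variable.

*Step 3.* Maximize each polynomial over its cell to within $\epsilon'/4$. Let $\hat\xi$ be the point with the largest value found.

*Step 4.* Return a rational vector in $[1,K]^n$ within $\epsilon'/(4K)$ of $\mathbf P(\hat\xi)$ in each coordinate.

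**Theorem 3.** *For every instance in $\mathcal M(B,\bar{\boldsymbol\rho})$ and every rational $\epsilon\in(0,1)$, Algorithm 1 returns prices with profit at least $(1-\epsilon)\pi^*$. For fixed $m+d$, its bit complexity is polynomial in the input length, $K/\delta$ and $\log(1/\epsilon)$.*

Unless P = NP, the constant 4 cannot be raised here either.

**Theorem 4.** *Fix any rational $b_H>b_L>0$ and $\bar\rho_H,\bar\rho_L>0$ such that*

$$(b_H-b_L)(\bar\rho_L+1/b_L-1/b_H)>4.$$

*Consider instances with two segments $H$ and $L$, with $b_{ik}=b_k$ for all $i$ and $\rho_k\le\bar\rho_k$. It is NP-hard to decide whether $\pi^*$ is at least a given rational number. Unless P = NP, no algorithm finds $(1-\epsilon)$-optimal prices for these instances in time polynomial in the input length and $\log(1/\epsilon)$.*

Above the threshold, a product can have two equally good prices: a low one aimed at the sensitive segment and a high one aimed at the other. In our instances, the firm does best when exactly half of the total attraction of such products is offered at each price. Finding that split is the Partition problem. The hardness is weak, so it does not exclude running times polynomial in $1/\epsilon$.

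## 4 Application

Li et al. (2019, Tables 2–4) report estimates for three Intel processors and seven segments. For product 1, the sensitivity of segment 1 is $0.00416$, and those of segments 2 to 5 are $0.01840$, $0.00525$, $0.01165$ and $0.01015$. By Proposition 1(i), none of these four segment profits is quasiconcave in $\mathbf q^1$.

Segments 3, 6 and 7 make up 60.8% of the market. Equation (2) shows that $405$ bounds $\rho_k$ for each of them. For this submarket, (5) gives $(\Gamma_1,\Gamma_2,\Gamma_3)\approx(1.04,0.84,0.59)$. Theorem 1 and Corollary 1 apply, although no choice of reference segment among the three satisfies (9) for both of the others.

The full market is above the threshold. Since $\rho_6>400$, the pair of segments 2 and 6 gives $\Gamma_i>5$ for all three products, and Theorem 1 does not cover it. Theorem 2 concerns the class containing this instance and does not decide whether the instance itself has suitable coordinates.

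## 5 Conclusion

With at least two products, MMNL segment profits can be made simultaneously quasiconcave throughout a class $\mathcal M(B,\bar{\boldsymbol\rho})$ exactly when $\Gamma\le4$. Strictly below this value they have a stronger exponential concavity. High-accuracy pricing is then tractable for a fixed number of segments when $K/(4-\Gamma)$ is polynomially bounded. Above it, two segments suffice for weak NP-hardness.

We have not settled the complexity at $\Gamma=4$ exactly. Algorithm 1 establishes a complexity bound and has not been tested numerically.

## References

Avriel, M. 1972. r-convex functions. *Mathematical Programming* 2: 309–323.

Dinkelbach, W. 1967. On nonlinear fractional programming. *Management Science* 13 (7): 492–498.

Dong, L., P. Kouvelis, and Z. Tian. 2009. Dynamic pricing and inventory control of substitute products. *Manufacturing and Service Operations Management* 11 (2): 317–339.

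Garey, M. R., and D. S. Johnson. 1979. *Computers and intractability*. San Francisco: Freeman.

Hanson, W., and K. Martin. 1996. Optimizing multinomial logit profit functions. *Management Science* 42 (7): 992–1003.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (301): 13–30.

Li, H., and W. T. Huh. 2011. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing and Service Operations Management* 13 (4): 549–563.

Li, H., S. Webster, N. Mason, and K. Kempf. 2019. Product-line pricing under discrete mixed multinomial logit demand. *Manufacturing and Service Operations Management* 21 (1): 14–28.

Marandi, A., and V. Lurkin. 2023. An exact algorithm for the static pricing problem under discrete mixed logit demand. *EURO Journal on Computational Optimization* 11: 100073.

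Pham, H. G., and T. Mai. 2026. Constrained pricing under finite mixtures of logit. arXiv:2602.08119.

Quah, J. K.-H., and B. Strulovici. 2012. Aggregating the single crossing property. *Econometrica* 80 (5): 2333–2348.

Renegar, J. 1992. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation* 13 (3): 255–299.

Rusmevichientong, P., D. Shmoys, C. Tong, and H. Topaloglu. 2014. Assortment optimization under the multinomial logit model with random choice parameters. *Production and Operations Management* 23 (11): 2023–2039.

Song, J.-S., and Z. Xue. 2007. Demand management and inventory control for substitutable products. Working paper, Duke University.

van de Geer, R., and A. V. den Boer. 2022. Price optimization under the finite-mixture logit model. *Management Science* 68 (10): 7480–7496.

Zhu, H., T. He, and M. Tawarmalani. 2026. Optimal pricing under logit-based choice model. arXiv:2611.37009.

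## A Appendix

### A.1 Proof of Lemma 1

By (6), $\ddot y_i=0$ is equivalent to $\ddot p_i=\beta_i(p_i)v_i^2$. For $\phi(p)=(p-t)e^{-bp}$,

$$\phi'=-be^{-bp}(p-t-1/b),\qquad\phi''=be^{-bp}\big[b(p-t-1/b)-1\big].\tag{12}$$

Thus $\ddot\phi=(\phi''+\beta\phi')v^2=-be^{-bp}\sigma(p,t)v^2$, and summing gives (7). By (1),

$$\ddot G_k=\ddot D_k(r_k-t)+2\dot D_k\dot r_k+D_k\ddot r_k.$$

Set $t$ equal to the current value of $r_k$ and use $\dot D_k/D_k=-\sum_iq_{ik}b_{ik}v_i$ to obtain (8). □

### A.2 Instances with Prescribed Choice Probabilities

Consider one segment and omit its index. Any positive probabilities with sum less than one are realized at a given $\mathbf p$ by the attractions

$$A_i=\frac{q_ie^{b_ip_i}}{1-\sum_jq_j}.\tag{13}$$

**Lemma 3.** *Let $n\ge2$ and $0<t<\bar\rho$. There is $\eta>0$ with the following property. For every $\mathbf p>0$ with $|p_2-t-1/b_2|<\eta$ and all sufficiently small $\varepsilon>0$, there are positive attractions with $\rho<\bar\rho$, $r(\mathbf p)=t$, and $q_i(\mathbf p)=\varepsilon$ for $i\ne2$. Moreover, $q_2(\mathbf p)\to t/p_2$ as $\varepsilon\to0$.*

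*Proof.* Take $\eta<1/b_2$, so that $p_2>t$. Put $q_2=(t-\varepsilon\sum_{i\ne2}p_i)/p_2$ and use (13). As $\varepsilon\to0$, we have $A_i\to0$ for $i\ne2$ and $A_2\to te^{b_2p_2}/(p_2-t)$. If $p_2=t+1/b_2$, these limits give $\rho=t$ in (2). By continuity, $\rho<\bar\rho$ when first $\eta$ and then $\varepsilon$ are small. □

### A.3 Proof of Proposition 1

Take $\beta_i\equiv b_{i1}$, so that $y_i=(1-e^{-b_{i1}p_i})/b_{i1}$. The map $\mathbf y\mapsto\mathbf q^1$ is injective and linear-fractional with a positive denominator. It carries line segments onto line segments, so quasiconcavity in $\mathbf q^1$ and in $\mathbf y$ are equivalent.

If (9) holds, then $\sigma_{ik}(p,t)\ge0$ for $p\ge0$ and $t\in[0,\bar\rho_k]$. By (7), $G_k(\cdot,t)$ is concave in $\mathbf y$, and $\{r_k\ge t\}=\{G_k(\cdot,t)\ge0\}$ is convex. For other $t$, this set is empty or is the whole domain. This proves sufficiency in (ii).

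For the negative statements, label the offending product 1 and write $g_i=\partial r_k/\partial p_i$. At a point $\mathbf p>0$ with $g_2\ne0$, take the line with $\mathbf v=(1,-g_1/g_2,0,\dots,0)$. Then $\dot r_k=0$, and (8) gives

$$\ddot r_k=-q_{1k}b_{1k}\sigma_{1k}-q_{2k}b_{2k}\sigma_{2k}\,g_1^2/g_2^2.\tag{14}$$

If this is positive, $r_k$ has a strict local minimum on the line and is not quasiconcave.

For (i), fix $p_i\in(0,1/b_{ik})$ for $i\ge2$ and let $p_1\to\infty$. Then $\sigma_{1k}\to-\infty$, $\sigma_{2k}$ stays bounded, and $g_2$ has a positive limit by (3). Also $g_1^2=O(q_{1k}^2p_1^2)=o(q_{1k})$. So (14) is eventually positive.

It remains to treat $(b_{11}-b_{1k})(\bar\rho_k+1/b_{1k})>1$. Choose $t\in(0,\bar\rho_k)$ and $p_1>0$ with $\sigma_{1k}(p_1,t)<0$. Apply Lemma 3 to segment $k$ with $p_2\ne t+1/b_{2k}$, and give the other segments attractions small enough to meet their bounds. Then $g_1=O(\varepsilon)$ and $g_2$ has a nonzero limit. So (14) equals $\varepsilon b_{1k}|\sigma_{1k}|+O(\varepsilon^2)$, which is positive for small $\varepsilon$. □

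### A.4 Proof of Lemma 2

Omit the index $i$ and put $\gamma=\Gamma_i/4$. If $\gamma=0$, all $b_k$ are equal to $\beta$ and the claims are immediate. Let $\gamma>0$. The term $b_k-\gamma/(p-1/b_k)$ tends to $-\infty$ as $p\downarrow1/b_k$, so $\beta$ is continuous. The bounds on $\beta$ follow from (10).

Fix a segment $l$ and $t\in[0,\bar\rho_l]$, and put $T=t+1/b_l$. We must show that $(b_l-\beta)(p-T)\le\gamma$. Only the two cases in which this product is positive need attention.

Suppose $b_l>\beta$ and $p>T$. Then $p>1/b_l$, and (10) gives $b_l-\beta\le\gamma/(p-1/b_l)\le\gamma/(p-T)$.

Suppose $b_l<\beta$ and $p<T$. Then $\beta=b_k-\gamma/(p-1/b_k)$ for some $k$ with $b_k>b_l$ and $1/b_k<p$. By (5) and the inequality $4/(x+x')\le1/x+1/x'$ for $x,x'>0$,

$$b_k-b_l\le\frac{4\gamma}{T-1/b_k}\le\frac{\gamma}{p-1/b_k}+\frac{\gamma}{T-p}.$$

Hence $\beta-b_l\le\gamma/(T-p)$. □

### A.5 Proof of Theorem 1

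We prove the general form, so $v_i=0$ for $i\notin I$.

(i) By Lemma 2 and (7), $G_k(\cdot,t)$ is concave for every $t\in[0,\bar\rho_k]$. Thus $\{r_k\ge t\}$ is convex for these $t$. For other $t$, it is empty or is the whole domain.

(ii) The second derivative of $e^{-\theta r_k}$ along a line is $\theta e^{-\theta r_k}(\theta\dot r_k^2-\ddot r_k)$. By Lemma 2, $\sigma_{ik}(p_i,r_k)\ge1-\Gamma_i/4>0$ for $i\in I$. If $\dot r_k=0$, then (8) gives $\ddot r_k<0$, because $\mathbf v\ne0$. Otherwise, use $2\dot r_kv_i-\sigma_{ik}v_i^2\le\dot r_k^2/\sigma_{ik}$ and $\sum_iq_{ik}<1$ to get

$$\ddot r_k\le\dot r_k^2\sum_{i\in I}q_{ik}\frac{4b_{ik}}{4-\Gamma_i}<\theta\dot r_k^2.$$

In both cases the second derivative is positive. □

### A.6 Proof of Corollary 1

Let $W=\sum_kw_ke^{-\theta(r_k-s_k)}$. It is strictly convex by Theorem 1(ii). It decreases in each $r_k$, so it has a minimizer $\hat{\mathbf p}$ with prices in (4). Hoeffding's (1963) lemma states that $\log\mathbb Ee^{-\theta X}\le-\theta\mathbb EX+\theta^2R^2/8$ when $X$ takes values in an interval of length $R$. Jensen's inequality and this lemma give

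$$\pi(\hat{\mathbf p})-\mathbf w\cdot\mathbf s\ge-\frac{\log W(\hat{\mathbf p})}\theta\ge-\frac{\log W(\mathbf p^*)}\theta\ge\pi^*-\mathbf w\cdot\mathbf s-\frac{\theta R^2}8.\qquad\square$$

### A.7 Proof of Theorem 2

We construct two superlevel sets whose intersection is pinched at a point.

*Step 1: Prices.* Label the products so that product 1 and segments $H,L$ attain $\Gamma$, with $b_{1H}>b_{1L}$. Choose $t\in(0,\bar\rho_L)$ such that the numbers $T_i=t+1/b_{iL}$ satisfy

$$(b_{1H}-b_{1L})(T_1-1/b_{1H})>4,\qquad T_i\ne1/b_{iH}\ \text{ for all }i.$$

For $\varepsilon\ge0$ put $S_i=\varepsilon+1/b_{iH}$. For $p_i^\circ$ strictly between $S_i$ and $T_i$, put

$$\kappa_i=b_{iL}(T_i-p_i^\circ)\Big[b_{iH}-b_{iL}-\frac1{T_i-p_i^\circ}-\frac1{p_i^\circ-S_i}\Big].$$

We choose the prices at $\varepsilon=0$. Let $p_1^\circ$ be the midpoint of $S_1$ and $T_1$, which gives $\kappa_1>0$. Since $\kappa_i\to-b_{iL}$ as $p_i^\circ\to T_i$, we can choose $p_i^\circ$ for $i\ge2$ so that $\kappa_i<0$. We also take $p_2^\circ$ close enough to $T_2$ for Lemma 3 to apply to segment $L$. Now fix $\mathbf p^\circ$. For small $\varepsilon>0$, each $p_i^\circ$ stays strictly between $S_i$ and $T_i$, and each $\kappa_i$ stays close to its value at zero.

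*Step 2: Attractions.* Obtain segment $L$ from Lemma 3. At $\mathbf p^\circ$ we have $r_L=t$ and $q_{iL}=\varepsilon$ for $i\ne2$. Put $g_i=q_{iL}b_{iL}(T_i-p_i^\circ)$. Then $g_i=O(\varepsilon)$ for $i\ne2$, and $g_2$ has a nonzero limit. Define

$$q_{iH}=\frac{g_i}{\mu\,b_{iH}(p_i^\circ-S_i)}>0,$$

with $\mu>0$ chosen so that $\sum_ip_i^\circ q_{iH}=\varepsilon$. Since $q_{iH}\le\varepsilon/p_i^\circ$, the attractions (13) for segment $H$ tend to zero with $\varepsilon$. So $\rho_H<\bar\rho_H$ for small $\varepsilon$. Give any other segments small attractions. The instance lies in $\mathcal M(B,\bar{\boldsymbol\rho})$.

*Step 3: The pinch.* Let

$$U=\frac{G_L(\cdot,t)}{D_L(\mathbf p^\circ)},\qquad V=\frac{\mu\,G_H(\cdot,\varepsilon)}{D_H(\mathbf p^\circ)},\qquad C=\{r_L\ge t,\ r_H\ge\varepsilon\}=\{U\ge0,\ V\ge0\}.$$

By (12), at $\mathbf p^\circ$ and with derivatives taken in prices,

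$$U=V=0,\qquad\nabla U=\mathbf g=-\nabla V,\qquad\nabla^2(U+V)=\operatorname{diag}(q_{iL}\kappa_i).\tag{15}$$

Since $\kappa_i<0$ for $i\ge2$, the restriction of $U+V$ to the hyperplane $p_1=p_1^\circ$ has a strict local maximum at $\mathbf p^\circ$. So in some neighborhood $\mathcal N$ of $\mathbf p^\circ$, the set $C$ meets this hyperplane only at $\mathbf p^\circ$.

Let $\mathbf v=(1,-g_1/g_2,0,\dots,0)$. Then $\mathbf g\cdot\mathbf v=0$ and

$$Q:=\mathbf v^{\mathsf T}\nabla^2(U+V)\mathbf v=\varepsilon\kappa_1+O(\varepsilon^2).$$

Fix $\varepsilon$ so small that $Q>0$. Consider the curve $\mathbf p(s)=\mathbf p^\circ+s\mathbf v+\alpha s^2\mathbf e_2$, where $\mathbf e_2$ is the second unit vector. Along it, the coefficients of $s^2$ in $U$ and $V$ are

$$\tfrac12\mathbf v^{\mathsf T}\nabla^2U\,\mathbf v+\alpha g_2\qquad\text{and}\qquad\tfrac12\mathbf v^{\mathsf T}\nabla^2V\,\mathbf v-\alpha g_2.$$

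Choose $\alpha$ so that both equal $Q/4$. For all small $s\ne0$, the point $\mathbf p(s)$ is then interior to $C$, and $p_1(s)-p_1^\circ=s$.

*Step 4: Part (i).* Suppose that a homeomorphism $\Psi$ makes $r_L$ and $r_H$ quasiconcave. Then $\Psi(C)$ is convex. The set $C$ has interior and $n\ge2$, so $C$ contains a circle. Hence $\Psi(C)$ does not lie in a line.

Take an open ball $O$ about $\Psi(\mathbf p^\circ)$ with $\Psi^{-1}(O)\subset\mathcal N$. The convex set $O\cap\Psi(C)$ has dimension at least two, so it stays connected when $\Psi(\mathbf p^\circ)$ is removed. The preimage of this punctured set is a connected subset of $(C\cap\mathcal N)\setminus\{\mathbf p^\circ\}$. It contains $\mathbf p(s)$ for small $s$ of both signs, so it meets the hyperplane $p_1=p_1^\circ$. This contradicts Step 3.

*Step 5: Part (ii).* All products now have the same sensitivities. Repeat Steps 1 and 2 with every $p_i^\circ$, $i\ne2$, at the midpoint, and take $(w_H,w_L)$ proportional to $(\mu,1)$. By (1) and (15), $\mathbf p^\circ$ is stationary for $\pi$. For every $\mathbf v\ne0$ with $\mathbf g\cdot\mathbf v=0$, the same two equations give

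$$\mathbf v^{\mathsf T}\nabla^2(r_L+\mu r_H)\mathbf v=\sum_iq_{iL}\kappa_iv_i^2\ge\big(\varepsilon\kappa_1-O(\varepsilon^2)\big)\sum_{i\ne2}v_i^2>0$$

for small $\varepsilon$. Thus $\nabla^2\pi$ has at least $n-1$ positive eigenvalues. At a stationary point, this count is unchanged by a $C^2$ diffeomorphism.

Suppose that $\pi=f_1+\dots+f_M$ in the new coordinates, with each $f_j$ quasiconcave and $C^2$. At our point the gradients sum to zero, so their common orthogonal complement has dimension at least $n-M+1$. Each Hessian is negative semidefinite on this subspace, since otherwise $f_j$ would have a strict local minimum on a line. Hence $n-M+1\le1$, that is, $M\ge n$. □

### A.8 Proof of Theorem 3

*Step 1: The root is unique and computable.* Fix a product that is not exceptional and omit its index. Put $T_k=t_k+1/b_k\in[1,K]$. Let $\omega_k(p)$ be proportional to $w_kA_kb_ke^{-u_k-b_kp}$, with $\sum_k\omega_k=1$. Equation (11) says that

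$$F(p):=\sum_k\omega_k(p)(T_k-p)=0.$$

With $\bar b=\sum_k\omega_kb_k$ we have $\omega_k'=\omega_k(\bar b-b_k)$. Both $\bar b$ and $\beta$ lie in $(0,1]$, so Lemma 2 gives

$$F'=-\sum_k\omega_k\sigma_k(p,t_k)+(\bar b-\beta)F\le-\delta/4+|F|.\tag{16}$$

Now $F>0$ on $[0,1)$, $F<0$ on $(K,\infty)$, and $F'<0$ at every zero. So there is exactly one root, and it lies in $[1,K]$.

By (16), if $|F(p)|\le\nu\le\delta/8$, then $p$ is within $8\nu/\delta$ of the root. In bisection, a sufficiently accurate evaluation of $F$ therefore either determines its sign or certifies that $p$ is close to the root. All exponents have absolute value at most $3K$. Also, (3) gives $\|\nabla\pi\|_1\le K$ on $[1,K]^n$. Hence $\mathbf P(\xi)$ and $\Phi(\xi)$ can be computed to $M$ bits in time polynomial in $M$, $K$ and the lengths of the data.

*Step 2: The search box contains an optimum.* By (2), $K\ge\rho_k\ge e^{-K}\sum_iA_{ik}$. So $1\le D_k\le1+Ke^K\le e^{2K}$. Let $\mathbf p^*$ be optimal, and form $\xi^*\in\Xi$ from $\log D_k(\mathbf p^*)$, $r_k(\mathbf p^*)$ and the exceptional prices in $\mathbf p^*$. Stationarity, (3) and Step 1 give $\mathbf P(\xi^*)=\mathbf p^*$. Thus $\max_\Xi\Phi=\pi^*$.

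*Step 3: Analytic extension.* We claim that about each $\xi^0\in\Xi$, the function $\Phi$ extends holomorphically to the open polydisc of radius $h^2$, with $|\Phi|\le2K$ there. Note that $h\le1/16$.

For a product that is not exceptional, let $p^0$ be its root at $\xi^0$. Evaluate $\omega_k$ there and put $\Delta_k=T_k-p^0$, so $|\Delta_k|\le K$. Give $p$, $u_k$ and $t_k$ complex increments $z$, $\tilde u_k$ and $\tilde t_k$, where $|z|\le h$ and $|\tilde u_k|,|\tilde t_k|<h^2$. Up to a constant factor, the left side of (11) is

$$\tilde F=\sum_k\omega_ke^{\zeta_k}(\Delta_k+\tilde t_k-z),\qquad\zeta_k=-\tilde u_k-b_kz.$$

Since $\sum_k\omega_k\Delta_k=0$ and $F'(p^0)=-1-\sum_k\omega_kb_k\Delta_k$,

$$\tilde F-F'(p^0)z=\sum_k\omega_k\Big[\Delta_k(e^{\zeta_k}-1+b_kz)+e^{\zeta_k}\tilde t_k-z(e^{\zeta_k}-1)\Big].$$

Use $|\zeta_k|\le17h/16$, together with $|e^\zeta-1-\zeta|\le|\zeta|^2$ and $|e^\zeta-1|\le2|\zeta|$ for $|\zeta|\le1$. The three terms in brackets have modulus at most $3Kh^2$, $2h^2$ and $3h^2$. Their total is at most $8Kh^2=\delta h/8$.

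On $|z|=h$, (16) gives $|F'(p^0)z|\ge\delta h/4$. By Rouché's theorem, $\tilde F$ has exactly one zero in $|z|<h$, and it is simple. By the implicit function theorem, this zero is holomorphic in the increments. For real increments it is real, by conjugation, so on $\Xi$ it gives the root of Step 1.

Every price, exceptional or not, thus moves by some $z_i$ with $|z_i|<h$. With $p_i^0$ and $q_{ik}$ evaluated at $\mathbf P(\xi^0)$, the segment profit becomes

$$\frac{\sum_iq_{ik}(p_i^0+z_i)e^{-b_{ik}z_i}}{1+\sum_iq_{ik}(e^{-b_{ik}z_i}-1)}.$$

The denominator has modulus at least $7/8$, and the numerator at most $9(K+h)/8$. This proves the claim.

*Step 4: Interpolation.* Let $\xi$ lie in a cell with center $\xi^0$. The function $s\mapsto\Phi(\xi^0+s(\xi-\xi^0))$ is holomorphic and bounded by $2K$ for $|s|<2^{N+1}$. By Cauchy's estimates, the Taylor polynomial of total degree $J$ approximates $\Phi$ on the cell to within $2K2^{-(N+1)J}$.

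For $J+1$ equally spaced nodes, the $j$th Lagrange basis polynomial is bounded by $\binom Jj$ on their interval. So tensor interpolation has norm at most $2^{NJ}$ in the uniform norm. It reproduces the Taylor polynomial. The error of the computed interpolant is therefore at most

$$(1+2^{NJ})\,2K2^{-(N+1)J}+2^{NJ}K2^{-(N+1)J}\le5K2^{-J}\le\epsilon'/4.$$

It follows that $\Phi(\hat\xi)\ge\pi^*-3\epsilon'/4$. The final rounding loses at most $\epsilon'/4$. At $\mathbf p=(1,\dots,1)$ we have $r_k\ge A_{1k}/(3+A_{1k})$, so $\epsilon'\le\epsilon\pi^*$. This proves the guarantee.

*Step 5: Running time.* For fixed $N$, the number of cells is polynomial in $K/\delta$. Each has $(J+1)^N$ nodes, and the interpolants have rational coefficients of polynomial length.

In a fixed number of variables, the real feasibility of a system of rational polynomial inequalities can be decided in time polynomial in their number, degree and coefficient length (Renegar 1992). Bisection on the value gives a feasible level within $\epsilon'/8$ of the maximum on a cell. Then halve the cell repeatedly along its longest side, keeping a half in which that level is feasible. The coefficients supply a Lipschitz constant of polynomial bit length. So polynomially many halvings give a rational point within $\epsilon'/4$ of the maximum. □

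### A.9 Proof of Theorem 4

Partition asks whether positive integers $z_1,\dots,z_n$ with total $Z$ have a subset with total $Z/2$. It is NP-complete (Garey and Johnson 1979). Put $s_i=z_i/Z$.

*Step 1: Two equally good prices.* Fix a rational $t\in(0,\bar\rho_L)$ such that $S=1/b_H$ and $T=t+1/b_L$ satisfy $(b_H-b_L)(T-S)>4$. For real $x$ and $\lambda>0$, define

$$\phi_H(x)=xe^{-b_Hx},\qquad\phi_L(x)=(x-t)e^{-b_Lx},\qquad f=\lambda\phi_H+\phi_L.$$

We have $f'>0$ for $x\le S$ and $f'<0$ for $x\ge T$. On $(S,T)$, $f'$ has the sign of $\chi(x)-\log\lambda$, where

$$\chi(x)=\log\frac{b_L(T-x)}{b_H(x-S)}+(b_H-b_L)x.$$

The derivative $\chi'=b_H-b_L-1/(T-x)-1/(x-S)$ is strictly concave, is positive at the midpoint, and tends to $-\infty$ at both ends. So $\chi$ falls from $+\infty$, rises on an interval $(x',x'')$, and then falls to $-\infty$.

For $\log\lambda\in(\chi(x'),\chi(x''))$, the function $f$ therefore has exactly two local maxima $x^-<x^+$, and $f''(x^\pm)<0$. As $\log\lambda$ tends to the lower end of this interval, $f(x^-)-f(x^+)$ has a negative limit, because the limiting function increases between the two points. At the upper end the limit is positive. Fix $\lambda$ with $f(x^-)=f(x^+)$. Since $x^->S$, we have $\phi_H(x^-)>\phi_H(x^+)>0$.

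The triple $(x^-,x^+,\lambda)$ solves $f'(x^-)=f'(x^+)=f(x^-)-f(x^+)=0$. The Jacobian of this system is triangular, with nonzero diagonal entries $f''(x^-)$, $f''(x^+)$ and $\phi_H(x^-)-\phi_H(x^+)$. Newton's method from a fixed nearby rational point thus computes $M$ bits of these constants in time polynomial in $M$. They do not depend on the Partition input.

*Step 2: The instance.* There are products $0,1,\dots,n$. Let $\tau\in(0,1)$ be a small rational constant, fixed below, and write $p_i=\tau+x_i$. For a function $g$, put

$$\langle g\rangle=\sum_{i\ge1}s_ig(x_i),\qquad\bar g=\tfrac12\big(g(x^-)+g(x^+)\big).$$

Let $e_k(x)=e^{-b_kx}$ and $\kappa=(\tau+t-\tau^2\bar\phi_L)/\phi_L(T)$. For $i\ge1$, set

$$A_{iH}=\frac{s_i\tau e^{b_H\tau}}{\bar\phi_H},\qquad A_{iL}=s_i\tau^2e^{b_L\tau},\qquad A_{0H}=0,\qquad A_{0L}=\kappa e^{b_L\tau}.$$

The zero entry is removed in Step 4. With these attractions,

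$$D_H=1+\tau\langle e_H\rangle/\bar\phi_H,\qquad D_L=1+\kappa e_L(x_0)+\tau^2\langle e_L\rangle.$$

Let $D_k^\circ$ be the value obtained by replacing $\langle e_k\rangle$ by $\bar e_k$ and $x_0$ by $T$, and put $E_k=D_k/D_k^\circ$. For now, use the unnormalized weights and the target profit

$$w_H=\tau\lambda\bar\phi_HD_H^\circ,\qquad w_L=D_L^\circ,\qquad\pi_0=w_H\tau+w_L(\tau+t).$$

By (2), $\rho_k$ depends on the attractions only through $\sum_iA_{ik}$, which is independent of the Partition input. As $\tau\to0$, these sums tend to $0$ for $H$ and to $b_Lte^{1+b_Lt}$ for $L$. So $\rho_H\to0$ and $\rho_L\to t$, and both bounds hold strictly for small $\tau$. By (4), we may restrict prices to $[0,\bar p]$, where $\bar p=\max_k(\bar\rho_k+1/b_k)$. For small $\tau$ this interval contains $\tau+T$ and $\tau+x^\pm$.

By (1), $\pi-\pi_0=X/E_H+Y/E_L$, where

$$X=\tau^2\lambda\big(\langle\phi_H\rangle-\bar\phi_H\big),\qquad Y=\kappa\big(\phi_L(x_0)-\phi_L(T)\big)+\tau^2\big(\langle\phi_L\rangle-\bar\phi_L\big).$$

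Equivalently,

$$E_HE_L(\pi-\pi_0)=E_H(X+Y)-X(E_H-E_L).\tag{17}$$

If a partition exists, take $x_0=T$ and assign $x^-$ and $x^+$ to its two parts. Then $X=Y=0$ and $\pi=\pi_0$.

*Step 3: An upper bound for all prices.* Assign each $i\ge1$ to the nearer of $x^-$ and $x^+$, breaking ties arbitrarily. Let $I^-$ be the set assigned to $x^-$. Define nonnegative $\omega,u,R$ and a real $\Delta$ by

$$\Delta=\sum_{i\in I^-}s_i-\tfrac12,\qquad\omega^2=\sum_{i\ge1}s_i\min_\pm(x_i-x^\pm)^2,\qquad u=|x_0-T|,$$

$$R^2=u^2+\tau^2\omega^2+\tau^3\Delta^2.$$

All $x_i$ lie in the fixed interval $[-1,\bar p]$. The constants below are independent of the prices, of the Partition input and of sufficiently small $\tau$.

The only global maximizers of $f$ are $x^\pm$, and the only one of $\phi_L$ is $T$. All three are nondegenerate, and $\kappa$ has a positive limit. By compactness, there is $c_1>0$ with

$$X+Y=\kappa\big(\phi_L(x_0)-\phi_L(T)\big)+\tau^2\big(\langle f\rangle-\bar f\big)\le-c_1(u^2+\tau^2\omega^2).\tag{18}$$

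For a fixed smooth $g$, the Cauchy–Schwarz inequality gives

$$\langle g\rangle-\bar g=\Delta\big(g(x^-)-g(x^+)\big)+O(\omega).$$

Put $\alpha_1=\lambda(\phi_H(x^-)-\phi_H(x^+))>0$ and $\alpha_2=(e_H(x^-)-e_H(x^+))/\bar\phi_H>0$. Since $D_H^\circ=1+O(\tau)$,

$$\begin{aligned}X&=\tau^2\alpha_1\Delta+O(\tau^2\omega),\\E_H-1&=\tau\alpha_2\Delta+O(\tau\omega+\tau^2|\Delta|),\\E_L-1&=O(u+\tau^2\omega+\tau^2|\Delta|).\end{aligned}$$

So $X=\tau^2\alpha_1\Delta+O(\tau R)$ and $E_H-E_L=\tau\alpha_2\Delta+O(R)$. Using $|\Delta|\le\tau^{-3/2}R$, we obtain

$$X(E_H-E_L)=\alpha_1\alpha_2\tau^3\Delta^2+O(\tau^{1/2}R^2).\tag{19}$$

For small $\tau$ we have $E_H\ge1/2$. Equations (17)–(19) then give

$$E_HE_L(\pi-\pi_0)\le-\big(\min\{c_1/2,\ \alpha_1\alpha_2\}-O(\tau^{1/2})\big)R^2.$$

The factor $E_HE_L$ is positive and bounded above. We can therefore fix $\tau$, independently of the input, so that $\pi\le\pi_0-c_2\Delta^2$ for a constant $c_2>0$. If no partition exists, $|\Delta|\ge1/(2Z)$ at every price vector.

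*Step 4: Rational data.* Divide the weights and $\pi_0$ by the constant $w_H+w_L$. There is now a rational constant $c>0$ such that $\pi^*=\pi_0$ if a partition exists, and $\pi^*\le\pi_0-c/Z^2$ otherwise.

Replace the attractions and weights by positive rationals within $\nu$, with weights that sum to one. On the price box, $r_k\le\bar p$ and

$$\Big|\frac{\partial r_k}{\partial A_{ik}}\Big|=\frac{|p_i-r_k|e^{-b_kp_i}}{D_k}\le\bar p.$$

Take $\nu$ to be a small constant multiple of $1/(nZ^2)$. Then both profit bounds still hold, so the optimum remains in the box, and profit changes by at most $c/(8Z^2)$ on the box. By Step 1, this instance can be written down in polynomial time.

A rational threshold within $c/(8Z^2)$ of $\pi_0-c/(2Z^2)$ separates the two cases, with margin at least $c/(4Z^2)$ on each side. This proves NP-hardness. Finally, $\pi^*\le\bar p$. So for $\epsilon$ equal to a small constant multiple of $Z^{-2}$, evaluating the profit of a $(1-\epsilon)$-optimal price vector to $O(\log Z)$ bits decides Partition. As $\log(1/\epsilon)=O(\log Z)$, the second assertion follows. □
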